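\documentclass[a4paper,10pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{claim}[thm]{Claim}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}

\title{\Large\textsc{Firing frequencies of pacemaker neurons -- A sharp criterion for uniqueness}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An ergodically forced integrate-and-fire neuron is known to have a unique asymptotic firing frequency if its vector field is non-increasing in the potential, or positive at the reset value. We replace both hypotheses by a weaker one, the absence of overtaking, and prove a converse. For any set of vector fields that contains a pacemaker, the frequency is unique under all ergodic forcing with values in the set if and only if no input with values in the set overtakes. Otherwise some periodic input produces an interval of frequencies, as well as solutions without a frequency. The criterion becomes an explicit inequality for convex sets of convex fields and for models driven by an arbitrary additive current. For example, the quadratic model with reset $V_r$ and threshold $V_u$ has a unique frequency for all integrable ergodic currents if and only if $V_r+V_u\le 0$.
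\end{abstract}

\section{Introduction}

The idea of rate coding presupposes that a stationary stimulus determines the mean firing rate of the neuron receiving it. A natural place to examine this premise is the integrate-and-fire model (IFM), which goes back to Lapicque. For periodic stimuli the question leads to rotation numbers of circle maps \cite{KHR,Pakdaman,Brette}. In particular, Brette \cite{Brette} showed that the firing map is increasing on its range if the model is leaky or its vector field is positive at the reset value, so that the firing rate cannot depend on the initial condition. J\"ager \cite{Jaeger}, building on work of Li and Lu \cite{LiLu}, proved existence and uniqueness of the rate for arbitrary ergodic forcing, assuming that the field is either non-increasing in the potential or positive at the reset value. Later work treats, for instance, pulsatile \cite{GKC} and Stepanov almost periodic input \cite{KNS} to leaky models.

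To our knowledge these two hypotheses have remained the most general ones available. Neither covers the quadratic or the exponential IFM under strong inhibition. Our purpose is to find out how far uniqueness extends, and what takes its place when it fails. We start by describing the model.

Let $-\infty\le V_l\le V_r<V_u<\infty$ with $V_r$ finite, and let $X=\{V\in\R\mid V_l\le V\le V_u\}$. A \emph{field} is a locally Lipschitz function $G:X\to\R$ such that $G(V_l)\ge0$ if $V_l$ is finite, and $G(V)\ge -c(1+|V|)$ for some $c$ if $V_l=-\infty$. An \emph{input} is a family of fields $G_t$, measurable in $t$, for which $c$, the supremum norms and the Lipschitz constants on compact sets are locally integrable in $t$. The membrane potential obeys
\begin{equation}\label{e.model}
 \dot V(t)=G_t(V(t)),\qquad V(t)=V_r\ \text{ if }\ V(t^-)=V_u .
\end{equation}
Each reset is a \emph{spike}. We write $t_n$ for the time of the $n$-th spike, with $t_n=\infty$ and $n/t_n=0$ if there is none.

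As in \cite{Jaeger}, stationary stimuli are modelled by a \emph{metric dynamical system} (metric DS), that is, a measurable flow $(t,\theta)\mapsto\theta\cdot t$ preserving a probability measure $\mu$ on a space $\Theta$. A \emph{forcing function} is a measurable $F:\Theta\times X\to\R$ such that $G_t=F(\theta\cdot t,\cdot)$ is an input for every $\theta$ and $\max_{[V_r,V_u]}|F(\theta,\cdot)|$ is $\mu$-integrable. We say that $F$ has a \emph{unique firing frequency} if there is a real number $\nu$ such that, for $\mu$-almost every $\theta$,
\begin{equation}\label{e.freq}
 \lim_{n\to\infty} n/t_n=\nu
\end{equation}
holds for all initial values in $[V_r,V_u)$ and for all other initial values whose solution fires at least once. The last proviso is needed even for constant fields that are positive on $[V_r,V_u]$, since these may have equilibria below $V_r$.

We say that an input on $[0,T]$ \emph{overtakes} if some solution starting in $(V_r,V_u)$ fires for the first time at $T$, while the solution starting at $V_r$ lies strictly below $V_r$ at time $T$. A forcing function is \emph{non-overtaking} if this happens for no $\theta$ and no $T$.

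\begin{thm}\label{t.unique}
Let $F$ be a forcing function over an ergodic metric DS.
\begin{itemize}
\item[(a)] If $F$ is non-overtaking, then it has a unique firing frequency.
\item[(b)] Let $\lambda\ge0$ and $g(V)=V_r-\lambda(V_u-V)$. Suppose that for all $\theta$
\begin{equation}\label{e.barrier}
 F(\theta,g(V))\ \ge\ \lambda F(\theta,V)\qquad\text{whenever } V_l\le g(V)\le V\le V_u .
\end{equation}
Then $F$ is non-overtaking. If moreover $\lambda\ge1$, then for almost every $\theta$ the convergence \eqref{e.freq} holds for all initial values.
\end{itemize}
\end{thm}

Every $F$ that is non-increasing in $V$ satisfies \eqref{e.barrier} with $\lambda=1$, so this contains \cite[Theorem 1.1]{Jaeger}. For $\lambda=0$ the condition reads $F(\theta,V_r)\ge0$, a weak form of the hypothesis of \cite[Theorem 1.2(a)]{Jaeger}.

Our main result is the converse of part (a). We say that $F$ has an \emph{interval of frequencies} if there are $0<\nu_-<\nu_+$ such that, for almost every $\theta$ and all $\nu_-\le\underline\nu\le\overline\nu\le\nu_+$, some initial value satisfies
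\[
 \liminf_{n\to\infty}n/t_n=\underline\nu\qquad\text{and}\qquad\limsup_{n\to\infty}n/t_n=\overline\nu .
\]
In this case both existence and uniqueness of the frequency fail. A field that is positive on $[V_r,V_u]$ is called a \emph{pacemaker}, since as a constant input it makes the neuron fire periodically.

\begin{thm}\label{t.converse}
Let $\cF$ be a set of fields that contains a pacemaker, and suppose that some input with values in $\cF$ overtakes. Then over every aperiodic ergodic metric DS on a Lebesgue space, and over the periodic flow of every sufficiently large period, there is a forcing function with values in $\cF$ that has an interval of frequencies.
\end{thm}

Let us say that $\cF$ has the \emph{uniqueness property} if every forcing function with values in $\cF$, over every ergodic metric DS, has a unique firing frequency. The two theorems together show that \emph{a set containing a pacemaker has the uniqueness property if and only if none of its inputs overtakes}. For the standard models this can be decided explicitly.

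\begin{thm}\label{t.convex}
Let $\cF$ be a convex set of convex fields, and suppose that at each point of $[V_r,V_u]$ some member of $\cF$ is positive. Then $\cF$ has the uniqueness property if and only if there is $\lambda\ge0$ with
\begin{equation}\label{e.convex}
 G(V_r)\ \ge\ \lambda\, G(V_u)\qquad\text{for all } G\in\cF .
\end{equation}
If there is no such $\lambda$, then the conclusion of Theorem~\ref{t.converse} holds. In addition, for every $k$ there are then a periodic, piecewise constant input with values in $\cF$ and $k$ different firing frequencies, each attained on an open interval of initial values.
\end{thm}

The positivity assumption only excludes the case in which no solution can fire twice. Typical convex nonlinearities are $f(V)=V^2$ for the quadratic IFM and $f(V)=-V+e^V$ for the exponential IFM \cite{FHVB}. Take $V_l=-\infty$ and $f$ convex. For the fields $f+I$ with $I\in[a,b]$, where $f+b$ is a pacemaker, the criterion becomes
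\[
 f(V_u)\le f(V_r)\qquad\text{or}\qquad f(V_r)+a\ge0 .
\]
For the fields $f(V)+g_e(E_e-V)+g_i(E_i-V)$, with arbitrary conductances $g_e,g_i\ge0$ and reversal potentials $E_i<V_r<V_u<E_e$, it becomes
\[
 f(V_r)\ge\lambda f(V_u)\quad\text{for some}\quad
 \lambda\in\Big[\frac{V_r-E_i}{V_u-E_i}\,,\ \frac{E_e-V_r}{E_e-V_u}\Big].
\]
When the current is unrestricted, convexity is not needed.

\begin{thm}\label{t.additive}
Let $V_l=-\infty$ and let $f$ be a field. The set $\{f+I\mid I\in\R\}$ has the uniqueness property if and only if
\begin{equation}\label{e.additive}
 f\big(V-(V_u-V_r)\big)\ \ge\ f(V)\qquad\text{for all } V\le V_u .
\end{equation}
If \eqref{e.additive} fails, then some periodic $C^\infty$ current produces an interval of frequencies.
\end{thm}

For the quadratic IFM, \eqref{e.additive} says that $V_r+V_u\le0$. The condition also holds for $f(V)=-V+h(V)$, where $h$ is any Lipschitz function of period $V_u-V_r$, however large.

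The forcing in Theorem~\ref{t.converse} is built for the purpose. Our last result shows that ordinary random currents have the same effect, provided that the field stays positive at the threshold. We say that a measurable $I:\Theta\to[a,b]$ has \emph{full support} if, for all $p,\eps>0$ and every step function $I_0:[0,p]\to\{a,b\}$, the set of $\theta$ with $\int_0^p|I(\theta\cdot t)-I_0(t)|\,dt<\eps$ has positive measure.

\begin{thm}\label{t.random}
Let $I:\Theta\to[a,b]$ have full support over an ergodic metric DS on a Lebesgue space. Suppose that $f+a$ is a field, $f+b$ is a pacemaker and $f(V_u)+a>0$. Then $F(\theta,V)=f(V)+I(\theta)$ has a unique firing frequency if $f(V_r)+a\ge0$, and an interval of frequencies if $f(V_r)+a<0$.
\end{thm}

An example of the second case is the quadratic IFM with $V_l=-1$, $V_r=0$ and $V_u=2$, driven by a current that switches between $-1$ and $1$ at the jumps of a Poisson process. Unlike the last part of Theorem~\ref{t.convex}, the statements about intervals of frequencies say nothing about the size of the sets of initial values involved.

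\section{The firing map revisited}\label{s.revisited}

We first fix notation and then explain informally how overtaking relates to the classical approach. After an affine change of the potential, we assume throughout that $V_r=0$ and $V_u=1$.

Extend all fields to $\R$ by constants, and let $\varphi_t(\theta,x)$ be the solution of the differential equation without resets. It exists for all $t\ge0$, is continuous and strictly increasing in $x$, and does not fall below $V_l$ if $x\in X$. For $x\in X$ with $x<1$, let $\tau(\theta,x)\in(0,\infty]$ be the first time at which it equals $1$. For the solution of \eqref{e.model} with initial value $x$, we denote by $V_t(\theta,x)$ the potential, by $t_n(\theta,x)$ the spike times and by $N_t(\theta,x)$ the number of spikes in $(0,t]$. These functions are measurable, because $\tau\le t$ is equivalent to $\max_{s\le t}\varphi_s\ge1$. When a single input is considered we omit $\theta$.

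A solution has to cross $[0,1]$ between any two spikes. Hence
\begin{equation}\label{e.count}
 N_t(x)\ \le\ 1+\int_0^t\max_{[0,1]}|G_s|\,ds ,
\end{equation}
and spikes do not accumulate. Uniqueness of solutions gives
\begin{equation}\label{e.cocycle}
 N_{s+t}(\theta,x)=N_s(\theta,x)+N_t(\theta\cdot s,V_s(\theta,x)).
\end{equation}
Since $N_t=n$ on $[t_n,t_{n+1})$, the quotients $N_t/t$ and $n/t_n$ have the same lower and upper limits. We shall work with the former.

The firing map sends the time of a reset to the time of the next spike. Suppose that one solution is reset at time $s$ and has not fired again when another is reset at time $s'>s$. The second fires before the first only if the first is negative at time $s'$. Positivity of the field at $0$ rules this out for all $s'$. A leak rules it out when $s'$ is the next spike of a solution that was in $(0,1)$ at time $s$, because the distance between the two solutions then stays below $1$. This is the mechanism behind the results of \cite{Pakdaman,Brette,Jaeger}. The non-overtaking condition isolates it, and Section~\ref{s.unique} shows that nothing else is needed.

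The converse is less evident. A single reversal of order changes the difference of two spike counts by a bounded amount, and a non-monotone circle map may well have a unique rotation number. Moreover, solutions that graze the threshold create discontinuities over which we have no control. In Section~\ref{s.interval} we discard these solutions and follow the remaining ones backwards in time. Overtaking provides two inverse branches, and pacemaker phases of random length drive them apart at a linear rate. Sections~\ref{s.explicit} and~\ref{s.random} apply this construction to the models above.

\section{Uniqueness of the firing frequency}\label{s.unique}

The following interlacing property plays the role of the almost-monotonicity estimate of \cite[Section 5]{Jaeger}.

\begin{prop}\label{p.interlace}
Let $F$ be non-overtaking, $\theta\in\Theta$ and $t\ge0$.
\begin{itemize}
\item[(a)] If $0\le x\le y<1$, then $N_t(\theta,x)\le N_t(\theta,y)\le N_t(\theta,x)+1$.
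\item[(b)] If the solution starting at $x<0$ first reaches $0$ at a time $s\le t$, then
\[
 N_t(\theta,x)\ \le\ N_t(\theta,0)-N_s(\theta,0)\ \le\ N_t(\theta,x)+1 .
\]
\end{itemize}
\end{prop}

\begin{proof}
(a) We prove the inequalities
\[
 (\mathrm A_n)\quad t_n(\theta,y)\le t_n(\theta,x),\qquad\qquad
 (\mathrm B_n)\quad t_n(\theta,x)\le t_{n+1}(\theta,y)
\]
simultaneously for all $\theta$ and all $0\le x\le y<1$. They are trivial if $x=y$, and also if $\tau=\tau(\theta,y)$ is infinite, since then neither solution fires. In the remaining case put $\theta'=\theta\cdot\tau$ and $x'=\varphi_\tau(\theta,x)$. As $F$ is non-overtaking, we have $0\le\varphi_\tau(\theta,0)\le x'<1$. Furthermore
\[
 t_n(\theta,x)=\tau+t_n(\theta',x'),\qquad t_{n+1}(\theta,y)=\tau+t_n(\theta',0)\qquad(n\ge1).
\]
Thus $(\mathrm A_n)$ for the pair $(0,x')$ over $\theta'$ gives $(\mathrm B_n)$ for $(x,y)$ over $\theta$. Likewise, $(\mathrm B_n)$ for $(0,x')$ gives $(\mathrm A_{n+1})$ for $(x,y)$. The induction starts with $(\mathrm A_1)$, which holds because $\varphi_t$ preserves order.

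(b) Before time $s$ the solution from $x$ is negative. The solution from $0$ stays above it, since neither the differential equation nor a reset to $0$ can reverse their order. Hence $V_s(\theta,0)\in[0,1)$. Now apply (a) over $\theta\cdot s$ to the pair $(0,V_s(\theta,0))$ and use \eqref{e.cocycle}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t.unique}]
(a) As in \cite{Jaeger}, we use the subadditive ergodic theorem. Let $M_t(\theta)=N_t(\theta,0)+1$. Proposition~\ref{p.interlace} gives $N_t(\theta,x)\le M_t(\theta)$ for every initial value $x$. By \eqref{e.cocycle},
\[
 M_{s+t}(\theta)\ \le\ M_s(\theta)+M_t(\theta\cdot s).
\]
The function $M_1$ is integrable by \eqref{e.count}, and $M_t$ is positive and non-decreasing in $t$. Kingman's theorem \cite{Kingman}, applied to the time-one map, therefore shows that $\tilde\nu=\limsup_{t\to\infty}M_t/t$ is integrable and is almost everywhere a limit. Subadditivity gives $\tilde\nu(\theta)\le\tilde\nu(\theta\cdot s)$ for each $s\ge0$. Both sides have the same integral, so they agree almost everywhere. By ergodicity, $\tilde\nu$ is almost everywhere equal to a constant $\nu$.

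By Proposition~\ref{p.interlace}, the spike count of any solution that ever visits $[0,1)$ differs from $N_t(\theta,0)$ by a bounded function of $t$. For almost every $\theta$, all these solutions therefore satisfy \eqref{e.freq}.

(b) In our normalisation $g(V)=\lambda(V-1)$. We fix $\theta$ and drop it from the notation.

\begin{claim}\label{c.barrier}
If $x,y\in X$ and $g(x)\le y<x<1$, then $g(\varphi_t(x))\le\varphi_t(y)$ for all finite $t\le\tau(x)$.
\end{claim}

To see this, put $u(t)=\varphi_t(x)$, $v(t)=\varphi_t(y)$ and $e=g(u)-v$. Suppose that $e(t)>0$ for some $t\le\tau(x)$, and let $s$ be the last zero of $e$ before $t$. Since $g(u(s))=v(s)<u(s)$, we have $V_l\le v\le g(u)\le u\le1$ on some interval $[s,s+\eps]\subseteq[s,t]$. On this interval \eqref{e.barrier} yields, for almost every $r$,
\[
 \dot e(r)=\lambda G_r(u)-G_r(v)\ \le\ G_r(g(u))-G_r(v)\ \le\ L(r)\,e(r)
\]
with an integrable function $L$. Gronwall's inequality gives $e\le0$ there, contrary to the choice of $s$. This proves the claim.

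Taking $y=0$ and $x\in(0,1)$ with $\tau(x)<\infty$, we get $\varphi_{\tau(x)}(0)\ge g(1)=0$. So $F$ is non-overtaking.

Now let $\lambda\ge1$, so that $g(V)\le V-1$ for $V\le1$. If $x,y\in X$ and $g^k(x)\le y<x<1$, then
\begin{equation}\label{e.chain}
 g^k(\varphi_t(x))\le\varphi_t(y)\qquad\text{for all finite } t\le\tau(x).
\end{equation}
Indeed, the points $x_j=\max\{g^j(x),y\}$ satisfy $x_0=x$, $x_k=y$ and $g(x_{j-1})\le x_j\le x_{j-1}$. Hence $g(\varphi_t(x_{j-1}))\le\varphi_t(x_j)$, by the claim if $x_j<x_{j-1}$ and trivially otherwise. Since $g$ is increasing, \eqref{e.chain} follows.

Suppose that the solution from $0$ fires infinitely often, at times $t_n$, while the solution from some $y<0$ stays negative. Choose $k$ with $g^k(0)\le y$. By \eqref{e.chain}, $\varphi_{t_1}(y)\ge g^k(1)=g^{k-1}(0)$. Repeating the argument after each spike gives $\varphi_{t_k}(y)\ge0$, a contradiction. If $\nu>0$, then for almost every $\theta$ all solutions therefore visit $[0,1)$ and satisfy \eqref{e.freq}. If $\nu=0$, the solutions that never fire satisfy \eqref{e.freq} as well.
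\end{proof}

\section{Construction of an interval of frequencies}\label{s.interval}

Fix a pacemaker $P$ and assume $V_l<0$, which is necessary for overtaking. Put
\[
 T_P=\int_0^1\frac{dv}{P(v)},\qquad \xi(V)=\frac1{T_P}\int_0^V\frac{dv}{P(v)} ,
\]
and choose $\delta>0$ so small that $-\delta>V_l$, $P>0$ on $[-\delta,1]$ and $\xi(-\delta)>-1$.

We record a solution by its \emph{state} $(n,V)$, where the counter $n\in\Z$ increases by one at each spike. The state space $\wh X$ is $\Z\times X$ with $(n,1)$ glued to $(n+1,0)$. For $V\ge-\delta$ we call $n+\xi(V)$ the \emph{phase} of $(n,V)$. The phase identifies the states with $V\ge0$ with the real line, and in this way we regard $\R$ as a subset of $\wh X$. The other states form a branch attached at each integer, as in the lifted graphs of \cite{AR}. An input induces maps $H_{s,t}:\wh X\to\wh X$ from time $s$ to time $t$, which commute with shifts of the counter. Under the constant input $P$ the phase grows at the rate $1/T_P$, and after time $T_P$ every state with $V\ge-\delta$ has arrived in $\R$.

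\begin{prop}\label{p.word}
Let $\sigma$ be an input that overtakes. There are a finite concatenation $W$ of copies of $\sigma$ and of constant inputs $P$, of total length $p_0$, a closed set $\Gamma\subseteq\R^2$ contained in the graph of the map $H_{0,p_0}$ induced by $W$, and increasing maps $\Psi_\pm:\R\to\R$ commuting with integer translations, such that
\[
 (\Psi_\pm(z),z)\in\Gamma\quad\text{for all }z\in\R\qquad\text{and}\qquad\Psi_+(0)-\Psi_-(0)\ge6 .
\]
\end{prop}

\begin{proof}
\emph{Two inverse branches.} Let $T$ be the length of $\sigma$, and let $x_*\in(0,1)$ satisfy $\tau(x_*)=T$. Then $\varphi_T$ maps $(0,x_*)$ onto $(\varphi_T(0),1)$, and $\varphi_T(0)<0$. Choose $\alpha\in(0,x_*)$ with $\varphi_T(\alpha)\in(-\delta,0)$, and then $\beta\in(\alpha,x_*)$ close to $x_*$. We obtain
\begin{equation}\label{e.stretch}
 \max_{t\le T}\varphi_t(\beta)<1,\qquad\varphi_T(\alpha)>-\delta,\qquad
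 \xi(\varphi_T(\beta))-\xi(\varphi_T(\alpha))>1 .
\end{equation}
Let $J=\xi([\alpha,\beta])\subseteq(0,1)$. The map $h=\xi\circ\varphi_T\circ\xi^{-1}$ is an increasing homeomorphism of $J$ onto an interval $[q,q+1+\eps]$ with $0<\eps<1$. Extend it to $J+\Z$ by $h(y+n)=h(y)+n$. For $c\ge1$, let $B_c$ be the input consisting of $\sigma$ followed by $P$ for the time $cT_P$. Solutions starting in $J+\Z$ do not fire during $\sigma$. Therefore $B_c$ takes each state $y\in J+\Z$ to the state $h(y)+c\in\R$.

Define $\psi_+=(h|_J)^{-1}$ on $[q,q+1)$ and $\psi_-=(h|_J)^{-1}$ on $[q+\eps,q+1+\eps)$, and extend both to $\R$ so that they commute with integer translations. These maps take values in $J+\Z$ and satisfy $h\circ\psi_\pm=\mathrm{id}$. They are increasing because $J\subseteq(0,1)$. They agree on $[q+\eps,q+1)$, whereas on $[q,q+\eps)$ the values of $\psi_+$ lie in $J$ and those of $\psi_-$ lie in $J-1$. Hence
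\[
 \kappa=\int_0^1(\psi_+(z)-\psi_-(z))\,dz\ >\ 0 .
\]

\emph{Separation of the branches.} Given $c_1,\dots,c_m\in[1,2]$ and $z\in\R$, put
\[
 z^\pm_m=z,\qquad z^\pm_{j-1}=\psi_\pm(z^\pm_j-c_j)\quad(j=m,\dots,1),\qquad\Psi_\pm(z)=z_0^\pm .
\]
The maps $\Psi_\pm$ are increasing and commute with integer translations. Take $z=0$, and let the $c_j$ be independent and uniformly distributed on $[1,2]$. As $z_j^\pm$ depends only on $c_{j+1},\dots,c_m$, the point $z_j^\pm-c_j$ is uniformly distributed modulo one. The functions $\psi_\pm-\mathrm{id}$ are bounded and $1$-periodic, so
\[
 \mathbb E\,[z^\pm_{j-1}-z^\pm_j]=\int_0^1(\psi_\pm(z)-z)\,dz-\tfrac32 .
\]
Summing over $j$ gives $\mathbb E\,[\Psi_+(0)-\Psi_-(0)]=m\kappa$. For $m\ge6/\kappa$ we can therefore fix $c_1,\dots,c_m$ with $\Psi_+(0)-\Psi_-(0)\ge6$.

Let $W$ be the concatenation of $B_{c_1},\dots,B_{c_m}$ in this order. Let $\Gamma$ be the set of pairs $(z_0,z_m)$ arising from sequences with $z_{j-1}\in J+\Z$ and $z_j=h(z_{j-1})+c_j$ for $1\le j\le m$. It lies in the graph of $H_{0,p_0}$ and contains the pairs $(\Psi_\pm(z),z)$. It is closed because $h$ is continuous on the closed set $J+\Z$.
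\end{proof}

Once a slow and a fast preimage are available at every step, the spike count can be steered. For forced continuous circle maps, realisation results of this kind are known; see \cite{GJS} for uniquely ergodic forcing and \cite{LLR} for random forcing, where lower and upper limits are also prescribed. The use of two extremal monotone maps is likewise classical \cite{Misiurewicz}. Our maps need be neither continuous nor maps of the circle, so we give a direct argument.

\begin{prop}\label{p.steer}
Consider an input on $[r_0,\infty)$ and times $r_0<r_1<\cdots$ with $n/r_n\to\rho\in(0,\infty)$. Let $D\ge1$, and let $A_n$ be real numbers with $(A_0+\dots+A_{n-1})/r_n\to\nu_0\in\R$. Suppose that the graph of $H_{r_n,r_{n+1}}$ contains a closed set $\Gamma_n\subseteq\R^2$ such that for every $z\in\R$ there are $(y,z),(y',z)\in\Gamma_n$ with
\begin{equation}\label{e.choice}
 z-y-A_n\in[-D,0]\qquad\text{and}\qquad z-y'-A_n\in[1,D].
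\end{equation}
Then, whenever $\nu_0\le\underline\nu\le\overline\nu\le\nu_0+\rho$, there is a solution on $[r_0,\infty)$ for which $N_t/t$ has lower limit $\underline\nu$ and upper limit $\overline\nu$.
\end{prop}

\begin{proof}
Choose $s_n\in[0,1]$ whose Ces\`aro means have lower limit $(\underline\nu-\nu_0)/\rho$ and upper limit $(\overline\nu-\nu_0)/\rho$, by alternating between these two values in blocks of rapidly growing length. Put $w_n=\sum_{j<n}(A_j+s_j)$.

Given $k$, let $z_k=w_k$ and choose $z_{k-1},\dots,z_0$ successively with $(z_n,z_{n+1})\in\Gamma_n$. We use the first alternative in \eqref{e.choice} if $z_{n+1}\le w_{n+1}$, and the second otherwise. The quantity
\[
 (z_n-w_n)-(z_{n+1}-w_{n+1})=s_n-(z_{n+1}-z_n-A_n)
\]
lies in $[0,D+1]$ in the first case and in $[-D,0]$ in the second. Hence $|z_n-w_n|\le D+1$ for all $n\le k$.

Let $k\to\infty$ along a diagonal subsequence. As the $\Gamma_n$ are closed, we obtain an infinite sequence with $(z_n,z_{n+1})\in\Gamma_n$ and $|z_n-w_n|\le D+1$. The solution with state $z_0$ at time $r_0$ thus fires $w_n+O(1)$ times up to time $r_n$. Since $r_{n+1}/r_n\to1$, the quotient $N_t/t$ has the same lower and upper limits as $w_n/r_n$, and these are $\underline\nu$ and $\overline\nu$.
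\end{proof}

The conclusion forces $\nu_0\ge0$, so that $[\nu_0,\nu_0+\rho]$ contains an interval $[\nu_-,\nu_+]$ with $0<\nu_-<\nu_+$.

\begin{proof}[Proof of Theorem~\ref{t.converse}]
Take $W$, $p_0$, $\Gamma$ and $\Psi_\pm$ from Proposition~\ref{p.word}, and put $y_\pm=\Psi_\pm(0)$. By Rudolph's theorem \cite{Rudolph}, an aperiodic ergodic flow on a Lebesgue space is isomorphic, on an invariant set of full measure, to a special flow whose roof function takes only two values. These values may be any two positive numbers with irrational ratio, and we choose both larger than $p_0$. A periodic flow of period at least $p_0$ is a special flow over a single point. In both cases we define $F$ by playing $W$ whenever the orbit leaves the base, and then $P$ until it returns. On the exceptional null set we put $F=P$.

For almost every $\theta$, the times $r_0\le0<r_1<\cdots$ at which the orbit visits the base satisfy $n/r_n\to\rho$, where $1/\rho$ is the mean of the roof function. Let
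\[
 e_n=(r_{n+1}-r_n-p_0)/T_P,\qquad \Gamma_n=\{(y,z+e_n)\mid(y,z)\in\Gamma\}.
\]
Then $\Gamma_n$ is a closed subset of the graph of $H_{r_n,r_{n+1}}$ and contains the pairs $(\Psi_\pm(z-e_n),z)$. As $\Psi_\pm$ is increasing and commutes with integer translations, $|\Psi_\pm(z)-z-y_\pm|\le1$ for all $z$. So $z-\Psi_\pm(z-e_n)$ lies within distance $1$ of $e_n-y_\pm$, and \eqref{e.choice} holds with
\begin{equation}\label{e.An}
 A_n=e_n-y_++\tfrac52,\qquad D=y_+-y_-\ge6 .
\end{equation}
Finally, $(A_0+\dots+A_{n-1})/r_n$ converges to $(1-\rho p_0)/T_P+\rho(\frac52-y_+)$, which does not depend on $\theta$. Proposition~\ref{p.steer} provides the required solutions, and we take their potentials at time $0$ as initial values.
\end{proof}

\begin{rem}\label{r.open}
(a) The construction uses only that $\sigma$ satisfies \eqref{e.stretch} for some $0<\alpha<\beta<1$. For inputs of the form $f+I(t)$, these inequalities persist under $L^1$-small changes of $I$. If $P=f+I_P$, we may therefore replace the current of $\sigma$ by a $C^\infty$ current equal to $I_P$ near both endpoints. The resulting periodic current is then $C^\infty$.

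(b) The pacemaker cannot simply be omitted from Theorem~\ref{t.converse}. The constant input $G(V)=V-\frac12$ on $(-\infty,1]$ overtakes, but none of its solutions fires twice. We leave open the case of general sets $\cF$ that contain no pacemaker but sustain firing by alternating between fields.
\end{rem}

\section{Application to convex and current-driven models}\label{s.explicit}

We begin with the statement on coexisting frequencies, for which the fields themselves need not be convex.

\begin{prop}\label{p.multi}
Let $\cF$ be a convex set of fields that contains a pacemaker $P$ and a field $G$ with $G(0)<0<G(1)$, and let $k\ge2$. Then there are a piecewise constant input with values in $\cF$ on some interval $[0,p]$, non-empty open intervals $U_1,\dots,U_k\subseteq(0,1)$ and an integer $n$ such that $V_p(x)\in U_i$ and $N_p(x)=n+i$ for all $x\in U_i$.
\end{prop}

\begin{proof}
We drive $k$ solutions by the same input. When all their states lie in $\R\subseteq\wh X$, they form a \emph{configuration} $y\in\R^k$. The input $P$ adds to $y$ any positive multiple of $\mathbf 1=(1,\dots,1)$, and the dynamics commutes with adding integer multiples of $\mathbf 1$. We may therefore regard configurations as points of $E=\R^k/\R\mathbf 1$ and choose representatives freely. We identify $E$ with the Euclidean space $\{\sum_iy_i=0\}$. The hyperplanes $y_i-y_j=l$, with $i\ne j$ and $l\in\Z$, are called \emph{walls}, and the components of their complement are called \emph{chambers}.

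\begin{claim}\label{c.dense}
If $y^0$ lies on no wall, then the set $R$ of configurations reachable from $y^0$ by piecewise constant inputs with values $P$ and $G$ is dense in $E$.
\end{claim}

\emph{Motion within a chamber.} We first show that $\overline R$ contains every chamber $C$ that it meets, using a nearest-point argument familiar from the theory of flow-invariant sets. Otherwise, as $C$ is connected, some point of $\overline R\cap C$ is a limit of points of $C\setminus\overline R$. So there is $z\in C\setminus\overline R$ with a nearest point $y\in\overline R$ that lies in $C$.

Under the input $G$, a non-integer phase in $\R$ moves with velocity $\gamma$, where $\gamma$ is the $1$-periodic function given by $\gamma(\xi(V))=G(V)/(T_PP(V))$ for $V\in[0,1)$. This function is continuous off $\Z$ and has a non-zero jump at each integer. Consider
\[
 \phi(s)=\sum_{i=1}^k(z_i-y_i)\,\gamma(y_i+s).
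\]
It has mean zero, because $\sum_i(z_i-y_i)=0$. It has a non-zero jump, because $z\ne y$ and the $y_i$ are distinct modulo one. Hence $\phi(s)>0$ for some $s$ such that no $y_i+s$ is an integer. If $G$ is applied to the representative $y+s\mathbf 1$, the squared distance from $z$ in $E$ has initial derivative $-2\phi(s)<0$. So for a short time the configuration moves strictly closer to $z$. By continuity, the same input takes points of $R$ near $y$ to points of $R$ that are closer to $z$ than $y$ is. This is a contradiction.

\emph{Crossing a wall.} Let $C\subseteq\overline R$ be a chamber, and let $C'$ be adjacent to it along the wall $y_i-y_j=l$, labelled so that $y_i-y_j>l$ on $C$. Take a point $y$ of the common face that lies on no other wall. Represent it so that $y_i$ and $y_j$ are integers; the other coordinates are then not integers. Fix a small $t>0$. Under $G$, the solution from $0$ has at time $t$ a potential $V\in(-\delta,0)$. Write $\xi(V)=-\eta$.

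Consider the configurations near $y$ whose $i$-th phase is slightly larger than $y_i$, and whose $j$-th phase is smaller than $y_j$ and such that, under $G$, this solution just fails to fire by time $t$. They form a non-empty open subset of $C$, which therefore meets $R$. Apply $G$ for the time $t$. No solution fires, the $i$-th phase ends arbitrarily close to $y_i-\eta$, and the $j$-th ends arbitrarily close to $y_j$. Their difference is now less than $l$, while all phases are still close to those of $y$. Applying $P$ for the time $T_P$ returns all states to $\R$ without changing the phase differences. Thus $R$ meets $C'$. Any two chambers are joined by a finite chain of adjacent ones, and the claim follows.

\emph{Collapsing intervals.} Some convex combination $G_0$ of $P$ and $G$ satisfies $G_0(0)=0<G_0(1)$. Take distinct $x_1,\dots,x_k\in(0,1)$. Under $P$ their solutions fire at distinct times in $(0,T_P)$. We modify this input by switching to $G_0$ just before each of these spikes, and back to $P$ just after it has occurred. Since $G_0(1)>0$, the spike does occur, and the threshold is crossed transversally. Hence all solutions starting in a small open interval $U_i\ni x_i$ fire during the same $G_0$-phase. Since $G_0(0)=0$, they all have potential $0$ at the end of this phase, and they coincide from then on.

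If the $G_0$-phases are short enough, the configuration $y^0$ of the $k$ merged solutions after the last spike is close to the unperturbed one, and so lies on no wall. By Claim~\ref{c.dense}, a further input takes $y^0$ into $\prod_i(\xi(U_i)+i)+s\mathbf 1$ for some real $s$. A final application of $P$ makes $s$ an integer $n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t.convex}]
Suppose that \eqref{e.convex} holds. Let $G\in\cF$ and $V_l\le g(V)\le V\le1$. As $g$ is affine and $g(1)=0$, we have $V_l\le g(v)\le v$ for all $v\in[V,1]$. The Lipschitz function $v\mapsto G(g(v))-\lambda G(v)$ is constant if $\lambda=0$. If $\lambda>0$, its derivative is $\lambda\,(G'(g(v))-G'(v))\le0$ almost everywhere, by convexity. In both cases
\[
 G(g(V))-\lambda G(V)\ \ge\ G(0)-\lambda G(1)\ \ge\ 0 ,
\]
and Theorem~\ref{t.unique} gives the uniqueness property.

For the converse, we first find a pacemaker. By compactness there are $G_1,\dots,G_m\in\cF$ with $\max_iG_i>0$ on $[0,1]$. The expression $\sum_iw_iG_i(V)$ is linear in the probability vector $w$ and convex in $V$. By the minimax theorem \cite{Sion},
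\[
 \max_w\min_{V\in[0,1]}\sum_iw_iG_i(V)=\min_{V\in[0,1]}\max_iG_i(V)>0 .
\]
So $\cF$ contains a pacemaker $P$.

Suppose that the convex set $S=\{(G(0),G(1))\mid G\in\cF\}$ misses the open quadrant $Q=\{(u,v)\mid u<0<v\}$. Then a non-zero linear form $\lambda'u-\lambda v$ is non-negative on $S$ and non-positive on $Q$. The latter means that $\lambda,\lambda'\ge0$, and $P(1)>0$ excludes $\lambda'=0$. Dividing by $\lambda'$ gives \eqref{e.convex}.

If \eqref{e.convex} fails for every $\lambda\ge0$, there is therefore $G\in\cF$ with $G(0)<0<G(1)$. The constant input $G$ overtakes, since solutions starting near $1$ fire while the solution from $0$ decreases. Thus Theorem~\ref{t.converse} applies. Periodic repetition of the input from Proposition~\ref{p.multi} gives the frequency $(n+i)/p$ on $U_i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t.additive}]
Condition \eqref{e.additive} is \eqref{e.barrier} with $\lambda=1$, so it is sufficient. If it fails, then by continuity $f(V_0)>f(V_0-1)$ for some $V_0<1$. For small $\eps>0$, let $u$ be the piecewise linear function that moves from $1-\eps$ to $V_0$ in time $\eps$, rests at $V_0$ for one unit of time, and then moves to $1$ in time $\eps$. Under the current $I=\dot u-f(u)$, this is a solution that first fires at $T=1+2\eps$.

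Let $v$ be the solution from $0$. The difference $d=u-v>0$ satisfies
\[
 \dot d=f(u)-f(u-d),\qquad d(0)=1-\eps .
\]
The right side is locally bounded and locally Lipschitz in $d\ge0$, and is at most $C(1+d)$, all uniformly in $\eps$. As $\eps\to0$, the value $d(T)$ therefore tends to $d_*(1)$, where
\[
 \dot d_*=f(V_0)-f(V_0-d_*),\qquad d_*(0)=1 .
\]
This equation is autonomous and $\dot d_*(0)>0$, so $d_*(1)>1$. For small $\eps$ we obtain $v(T)=1-d(T)<0$, and the input overtakes. Since $f+I_P$ is a pacemaker for large $I_P$, Theorem~\ref{t.converse} and Remark~\ref{r.open}(a) complete the proof.
\end{proof}

\section{Adaptation to currents of full support}\label{s.random}

A given random current reproduces the input $W$ only approximately, and it is arbitrary between two such occurrences. Positivity at the threshold deals with both points. We keep the notation of Section~\ref{s.interval}, with $P=f+b$. Let $\pi:\wh X\to\R$ be the retraction $\pi(n,V)=n+\xi(\max\{V,0\})$.

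\begin{prop}\label{p.cont}
Suppose that $f(1)+a>0$, and consider inputs $f+I(t)$ with $I:[0,t]\to[a,b]$ measurable. Write $H=H_{0,t}$.
\begin{itemize}
\item[(a)] $H(y)$ depends continuously on $(y,I)\in\wh X\times L^1$.
\item[(b)] For all $y_0,z\in\R$ there is $y\in\R$ such that $H(y)=z$ and $z-y$ lies within distance $1$ of $\pi H(y_0)-y_0$.
\end{itemize}
\end{prop}

\begin{proof}
(a) By composition it suffices to treat $0<t<1/\max_{[0,1]}(f+b)$, so that a solution from $0$ cannot fire within time $t$. Solutions without resets depend continuously on their initial data and on $I$, by Gronwall's inequality. They are strictly increasing near and above the level $1$, so they meet this level at most once.

On the closed set of pairs $(x,I)$ with $\varphi_t(x)\le1$, we have $H(n,x)=(n,\varphi_t(x))$. On the closed set where $\varphi_t(x)\ge1$, the crossing time $\tau\in[0,t]$ is unique and hence continuous. There $H(n,x)=(n+1,v)$, where $v$ is the value at time $t$ of the solution that starts from $0$ at time $\tau$. Both expressions are continuous. They agree in $\wh X$ when $\varphi_t(x)=1$, and they give $H(n,1)=H(n+1,0)$.

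(b) The set $H([y_0,y_0+1])$ is compact and connected, so its image under $\pi$ contains the interval $K=[\pi H(y_0),\pi H(y_0)+1]$. A non-integer point of $\R$ is its own only preimage under $\pi$. Thus $H([y_0,y_0+1])$ contains $K\setminus\Z$ and, being closed, all of $K$. Translating by integers gives the assertion.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t.random}]
If $f(0)+a\ge0$, apply Theorem~\ref{t.unique} with $\lambda=0$. Otherwise the constant input $f+a$ overtakes. Proposition~\ref{p.word} then provides a step current of length $p_0$, with values $a$ and $b$, which takes two states $y_\pm\in\R$ with $y_+-y_-\ge6$ to $0$.

The time-$p$ map of an ergodic flow on a Lebesgue space is ergodic for all but countably many $p$ \cite{PS}. Fix such a $p\ge p_0$, and prolong the step current to length $p$ by the value $b$. It now takes both $y_\pm$ to $e=(p-p_0)/T_P$. Write $H^\theta_{s,t}$ for the maps induced by the current $I(\theta\cdot t)$. By full support and Proposition~\ref{p.cont}(a), the set
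\[
 U=\big\{\theta\in\Theta\ \big|\ |\pi H^\theta_{0,p}(y_\pm)-e|<\tfrac12\ \text{ for both signs}\big\}
\]
has positive measure.

For almost every $\theta$, let $r_0\le0<r_1<\cdots$ be the consecutive multiples of $p$ with $\theta\cdot r_n\in U$, and put
\[
 e_n=e+\pi H^\theta_{r_n+p,\,r_{n+1}}(0).
\]
This is a measurable function of $\theta\cdot r_n\in U$. By \eqref{e.count} it is bounded by a constant multiple of the return time $r_{n+1}-r_n$, which is integrable over $U$ by Kac's formula. Birkhoff's theorem for the first return map shows that $n/r_n\to\mu(U)/p$ and that $(e_0+\dots+e_{n-1})/r_n$ converges almost surely to a constant.

Given $z\in\R$, apply Proposition~\ref{p.cont}(b) first on $[r_n+p,r_{n+1}]$ with $y_0=0$, and then on $[r_n,r_n+p]$ with $y_0=y_\pm$. For each sign we obtain $y\in\R$ with $H^\theta_{r_n,r_{n+1}}(y)=z$ such that $z-y$ lies within distance $1+1+\frac12$ of $e_n-y_\pm$. Let $\Gamma_n$ be the intersection of the graph of $H^\theta_{r_n,r_{n+1}}$ with $\R^2$, which is closed by continuity. Then \eqref{e.choice} holds with $A_n$ and $D$ as in \eqref{e.An}, and Proposition~\ref{p.steer} yields an interval of frequencies.
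\end{proof}

\begin{thebibliography}{99}\small

\bibitem{AR} Ll.~Alsed\`a and S.~Ruette. Rotation sets for graph maps of degree 1. \emph{Ann. Inst. Fourier} 58 (2008), 1233--1294.

\bibitem{Brette} R.~Brette. Dynamics of one-dimensional spiking neuron models. \emph{J. Math. Biol.} 48 (2004), 38--56.

\bibitem{FHVB} N.~Fourcaud-Trocm\'e, D.~Hansel, C.~van Vreeswijk and N.~Brunel. How spike generation mechanisms determine the neuronal response to fluctuating inputs. \emph{J. Neurosci.} 23 (2003), 11628--11640.

\bibitem{GJS} P.~Glendinning, T.~J\"ager and J.~Stark. Strangely dispersed minimal sets in the quasiperiodically forced Arnold map. arXiv:0807.4707.

\bibitem{GKC} A.~Granados, M.~Krupa and F.~Cl\'ement. Border collision bifurcations of stroboscopic maps in periodically driven spiking models. arXiv:1310.1054.

\bibitem{Jaeger} T.~J\"ager. Neuronal coding of pacemaker neurons -- A random dynamical systems approach. arXiv:0903.4664.

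\bibitem{KNS} P.~Kasprzak, A.~Nawrocki and J.~Signerska-Rynkowska. Integrate-and-fire models with an almost periodic input function. arXiv:1610.04434.

\bibitem{KHR} J.~P.~Keener, F.~C.~Hoppensteadt and J.~Rinzel. Integrate-and-fire models of nerve membrane response to oscillatory input. \emph{SIAM J. Appl. Math.} 41 (1981), 503--517.

\bibitem{Kingman} J.~F.~C.~Kingman. The ergodic theory of subadditive stochastic processes. \emph{J. Roy. Statist. Soc. Ser. B} 30 (1968), 499--510.

\bibitem{LiLu} W.~Li and K.~Lu. Rotation numbers for random dynamical systems on the circle. arXiv:math/0612624.

\bibitem{LLR} Z.~Li, S.~Lloyd and S.~Roma\~na. Rotation sets and topological entropy for random circle endomorphisms. arXiv:2606.16498.

\bibitem{Misiurewicz} M.~Misiurewicz. Rotation intervals for a class of maps of the real line into itself. \emph{Ergodic Theory Dynam. Systems} 6 (1986), 117--132.

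\bibitem{Pakdaman} K.~Pakdaman. Periodically forced leaky integrate-and-fire model. \emph{Phys. Rev. E} 63 (2001), 041907.

\bibitem{PS} C.~Pugh and M.~Shub. Ergodic elements of ergodic actions. \emph{Compositio Math.} 23 (1971), 115--122.

\bibitem{Rudolph} D.~Rudolph. A two-valued step coding for ergodic flows. \emph{Math. Z.} 150 (1976), 201--220.

\bibitem{Sion} M.~Sion. On general minimax theorems. \emph{Pacific J. Math.} 8 (1958), 171--176.

\end{thebibliography}

\end{document}
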